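# A Sales Based Linear Program for Overlapping Market Segments of Bounded Diversity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gallego, Ratliff and Shebalov proved that, under the general attraction model (GAM), the choice based linear program (CBLP) of network revenue management is equivalent to a small sales based linear program (SBLP). Their theorem requires a separate offer set for each customer segment. We treat markets in which any number of overlapping GAM segments face the same offer set and the same fares. Our results depend on a number $\tau\ge1$, the diversity of the market, which is bounded whenever the attraction values are within a bounded factor of matrices of bounded rank. For $n$ products and $L$ segments we give an explicit sales based program of size $(Ln)^{O(\tau^2)}n^{O(\tau^3/\varepsilon)}$ whose value is within a factor $1+\varepsilon$ of the CBLP on every network. At $\tau=1$ it has linear size and is exact, which recovers the original theorem. We also show that for every fixed $\tau>1$ and all small $\varepsilon$, any linear formulation of this accuracy whose constraints do not depend on the fares needs $n^{\Omega(1/\varepsilon)}$ inequalities in the worst case. Thus the exponent has the optimal order in $\varepsilon$, and exact formulations of polynomial size cannot be guaranteed beyond $\tau=1$. A by-product is a polynomial time approximation scheme for the assortment problem in markets of bounded diversity.

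## 1 Introduction

Most heuristics for network revenue management with dependent demands start from the choice based linear program (CBLP) of Gallego et al. [11] and Liu and van Ryzin [18], which has one variable for every offer set. Gallego, Ratliff and Shebalov [12, Theorem 2] showed that under the general attraction model (GAM) these variables can be replaced by sales quantities. The resulting sales based linear program (SBLP) has linear size and the same value. Compact equivalents have since been found for the Markov chain model by Feldman and Topaloglu [9], and for a mixture of one multinomial logit (MNL) segment with independent demands by Cao et al. [5].

In many markets the seller cannot tell its customers apart and must show all of them the same products. The SBLP is then only an upper bound, a limitation that [12] leaves for future work. Column generation for this problem is NP-hard (Bront et al. [4]), even with two MNL segments (Rusmevichientong et al. [22]). With many segments it is hard to approximate within any constant factor (Désir et al. [8]).

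One line of work tightens the bound. Talluri [27] and Meissner et al. [19] add constraints that link the segments, and Strauss and Talluri [26] identify patterns of overlap for which such constraints are exact. The formulation closest to ours is the hierarchy of He, Liu and Tawarmalani [15] for sums of ratios, which reaches the convex hull at a level of exponential size. A second line of work approximates the assortment problem. Fully polynomial schemes are known for a fixed number of segments [8, 20], and for nested consideration sets with common attraction values [10]. For general mixtures there are guarantees that depend on the data, such as the spread of the fares [3, 21]. We are not aware of an earlier polynomial size formulation, or approximation scheme, that attains any prescribed accuracy for arbitrarily many segments whose utilities differ by arbitrary bounded amounts.

Our first contribution is such a formulation. It applies to every market in which the segments share an offer set and fares, and it has polynomial size when the accuracy is fixed and a diversity parameter $\tau$ is bounded. It needs no bound on the number of segments, the market share, or the range of the fares and attraction values. The theorem of [12] is the case $\tau=1$.

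Our second contribution is a lower bound that uses no complexity assumption. For each fixed $\tau>1$, the smallest fare-independent formulation with small error $\varepsilon$ has size $n^{\Theta(1/\varepsilon)}$ in the worst case over markets with polynomially many segments. We determine the dependence of the exponent on large $\tau$ only up to the gap between $\tau$ and $\tau^3$.

We define diversity in §2 and review the CBLP in §3. The new formulation and the main theorem are in §4, the lower bound in §5, and the assortment problem in §6. We conclude in §7. All proofs are in the Appendix.

## 2 The GAM with a Common Offer Set

A *market* consists of products $N=\{1,\dots,n\}$ and segments $l=1,\dots,L$ that are shown the same set $S\subseteq N$. A product has the same fare and uses the same resources whichever segment of the market buys it. Let $N_+=N\cup\{0\}$, where $0$ is the no-purchase alternative.

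Segment $l$ has expected demand $D_l>0$, attraction values $v_{l0}>0$ and $v_{lj}\ge0$, and switching values $w_{lj}\in[0,v_{lj}]$. A product outside its consideration set has $v_{lj}=0$. Put
$$u_{l0}=v_{l0}+\sum_{j\in N}w_{lj},\qquad u_{lj}=v_{lj}-w_{lj}\quad (j\in N).$$
We identify $S$ with its indicator vector $s$, set $s_0=1$, and write $a(s)=\sum_{j\in N_+}a_js_j$ for any vector $a$. Under the GAM, the expected sales of product $j$ are
$$X_j(S)=\sum_{l}D_l\,\frac{v_{lj}s_j}{u_l(s)}. \tag{1}$$
The case $w=0$ is a finite mixture of MNL models.

### 2.1 Diversity and Examples

For a nonnegative matrix $U=(u_{lj})$ define, with $0/0=0$,
$$\tau(U)=\sup_{\theta\ge0}\ \sum_l\ \max_j\ \frac{\theta_lu_{lj}}{\sum_{m}\theta_mu_{mj}}. \tag{2}$$
Each segment is credited with the largest share that it contributes to the attraction of any one product. Identical segments earn a total credit of one, while segments with disjoint interests earn one each. This is a version of the total sensitivity of Langberg and Schulman [17].

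The *diversity* of a market is the larger of the values of (2) for the matrices $(u_{lj})_{j\in N_+}$ and $(v_{lj})_{j\in N}$. Our constructions need only an upper bound on it.

**Proposition 1** *Let $U\neq0$ be a nonnegative matrix.*

*(a) $\tau(U)$ is unchanged when rows are repeated, or when rows or columns are multiplied by positive numbers.*

*(b) $1\le\tau(U)\le\operatorname{rank}U$, and $\tau(U)=1$ only if $U$ has rank one.*

*(c) If $U\le U'\le\kappa U$ entrywise, then $\tau(U')\le\kappa\,\tau(U)$.*

*(d) If the rows, or the columns, are partitioned into submatrices $U_1,\dots,U_r$, then $\tau(U)\le\sum_i\tau(U_i)$.*

**Example 1 (Bounded taste variation).** Let $v_{lj}=v_je^{\xi_{lj}}$ with $|\xi_{lj}|\le\sigma$ for $j\in N_+$, and let $w_{lj}=\theta_jv_{lj}$. Then the diversity is at most $e^{2\sigma}$ for all $n$ and $L$, although the matrices may have full rank.

**Example 2 (Overlapping consideration sets).** Divide the products of Example 1 into $r$ categories, such as departure windows. Let each segment consider an arbitrary union of categories, and apply its own multiplier to each category and to $v_{l0}$. The diversity is at most $(r+1)e^{2\sigma}$.

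## 3 The Choice Based Linear Program

By offering different sets for different fractions of the horizon, the seller can attain exactly the expected sales vectors in
$$P=\operatorname{conv}\{X(S):S\subseteq N\}.$$
A network consists of separately managed markets $i$ with fare vectors $p_i$, resource matrices $A_i$ and polytopes $P_i$, together with a capacity vector $c\ge0$. The CBLP is
$$\bar V=\max\Big\{\sum_ip_i'x_i\ :\ \sum_iA_ix_i\le c,\quad x_i\in P_i\ \text{ for all } i\Big\}. \tag{3}$$
The setting of [12, Theorem 2] is that every market has one segment. Without this assumption, the SBLP can be far from (3).

**Example 3.** Take infinite capacity, $L=n$, $w=0$, $v_{lj}=4^j$, $v_{l0}=4^l$, $p_j=2^{-j}$ and $D_l=2^l$. The diversity is at most 2. The SBLP may offer $\{l\}$ to segment $l$, so its value is at least $n/2$. A common set with largest element $m$ earns at most $2\cdot2^{-|l-m|}$ from segment $l$, so $\bar V\le6$.

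## 4 The Sales Based Linear Program for a Common Offer Set

We construct a compact replacement for $P$, one market at a time. The difficulty is that the terms of (1) have different denominators. We compare all of them with a single benchmark denominator and then correct for the difference.

### 4.1 Benchmarks

A *benchmark* is a vector $a\in\mathbb R_+^{N_+}$ for which every number
$$m_l=m_l(a)=\min\{m:u_l\le ma\}$$
is finite. In particular $a_0>0$. Let
$$\delta_l(s)=\frac{u_l(s)}{m_l\,a(s)}\in(0,1].$$
A finite family $\mathcal A$ of benchmarks is a *$\rho$-cover* if for every $S$ some $a\in\mathcal A$ has $\delta_l(s)\ge1/\rho$ for all $l$. In Example 1, the vector $u$ of the nominal model $\xi=0$ is by itself an $e^{2\sigma}$-cover.

**Lemma 1** *Suppose the diversity is at most $\tau$, and let $b=\lceil2\tau^2\rceil-1$. There is an explicit $(2b-1)$-cover with at most $(L(n+1))^b$ members.*

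Fix a $\rho$-cover and an integer $K\ge1$. For $i=0,\dots,K$ let $\omega_i=\min\{\rho,(K+1)/(i+1)\}$, and define
$$\psi(\delta)=\sum_{i=0}^K\binom Ki\delta^i(1-\delta)^{K-i}\,(2\omega_i-\omega_i^2\delta),\qquad \gamma=1-\frac{4\rho}{K}. \tag{4}$$
This polynomial stands in for $1/\delta$.

**Lemma 2** *If $1/\rho\le\delta\le1$, then $\delta\psi(\delta)\ge\gamma$.*

Let $k=3K+1$. For each $a\in\mathcal A$ and $j\in N$ put
$$Y_{aj}(s)=\sum_l\frac{D_lv_{lj}}{m_l}\;s_j\,a(s)^{k-1}\,\psi(\delta_l(s)). \tag{5}$$
Since $\psi$ has degree at most $K+1\le k-1$, this is a polynomial in $s$ of degree at most $k$.

### 4.2 The Formulation

The variables are the sales $x_j$, and a variable $y_a(I,J)$ for each $a\in\mathcal A$ and each pair of disjoint sets $I,J\subseteq N$ with $|I|+|J|\le k$. For a polynomial $F$ of degree at most $k$, let $y_a[F]$ be the linear expression obtained by reducing $s_j^2$ to $s_j$ and replacing each monomial $\prod_{j\in I}s_j$ by $y_a(I,\emptyset)$. The constraints are
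$$
\begin{array}{lll}
\textit{balance:}&\sum_{a\in\mathcal A}y_a[a(s)^k]=1&\\[3pt]
\textit{scale:}&y_a(I\cup\{j\},J)+y_a(I,J\cup\{j\})=y_a(I,J)&\quad|I|+|J|<k,\ j\notin I\cup J\\[3pt]
\textit{sales:}&\gamma\,x_j\le\sum_{a\in\mathcal A}y_a[Y_{aj}]&\quad j\in N\\[3pt]
\textit{non-negativity:}&x\ge0,\quad y\ge0.&
\end{array}\tag{6}
$$
The scale constraints are those of Sherali and Adams [25]. The balance constraint is a higher order form of the normalization of Charnes and Cooper [6], and it combines the benchmarks in the manner of Balas [1].

If the diversity is one, the rows $u_l$ are proportional. We then use the single benchmark $a=u_1$, for which $\delta_l\equiv1$, and set $k=1$, $\psi\equiv1$ and $\gamma=1$. Writing $y_0=y_a(\emptyset,\emptyset)$ and $y_j=y_a(\{j\},\emptyset)$, the constraints on $y$ become $\sum_{j\in N_+}a_jy_j=1$ and $0\le y_j\le y_0$. For one segment these are the balance and scale constraints of [12], in the variables $D_1v_{1j}y_j$.

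Let $Q$ be the set of vectors $x$ that satisfy (6) for some $y$.

**Theorem 1** *Let $0<\varepsilon\le1$, and consider a market with diversity at most $\tau$.*

*(a) If $\tau=1$, the system with $k=1$ has size $O(n)$ and $Q=P$.*

*(b) For any $\rho$-cover and $K=\lceil13\rho\tau/\varepsilon\rceil$,*
$$P\subseteq Q\subseteq(1+\varepsilon)P.$$
*With the cover of Lemma 1, the number of variables and constraints is*
$$O\big((L(n+1))^{2\tau^2}\,(2n+1)^{160\tau^3/\varepsilon}\big).$$

*(c) Let $R$ be the value of (3) when each $P_i$ is replaced by the corresponding $Q_i$. Then*
$$\bar V\le R\le(1+\varepsilon)\bar V,$$
*and $x/(1+\varepsilon)$ is feasible for the CBLP whenever $x$ is feasible for the new program. If every market has diversity one and (a) is used, then $R=\bar V$.*

In Example 1 the single benchmark gives size $O((2n+1)^{43e^{4\sigma}/\varepsilon})$, which does not depend on the number of segments.

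The inclusion $P\subseteq Q$ follows from Lemma 2. The other inclusion is harder, because a solution of (6) need not come from any distribution over offer sets. It rests on the following bound.

**Lemma 3** *Suppose the diversity is at most $\tau$ and $K\geq1$. Let $r\in\mathbb R^n_+$ and $R^*=\max_Sr'X(S)$. For every benchmark $a$ and every $y\ge0$ satisfying the scale constraints,*
$$\sum_jr_j\,y[Y_{aj}]\le\Big(1+\frac{5\rho\tau}{K}\Big)R^*\,y[a(s)^k].$$

The intuition is that $y$ does determine a true joint distribution for the choices of $k$ fictitious customers who see the same set. Some of them sample products in proportion to attraction, and the others in proportion to revenue. We observe $2K$ of these choices and round the conditional solution. The remaining customers are exchangeable with the observed ones, and this bounds the loss in each segment. The diversity bounds the sum of the losses.

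Rounding after conditioning is a standard device for hierarchies; see Barak et al. [2]. Sampling gives errors of order $1/K$ for polynomial optimization over the simplex [7]. Our proof also uses the quadratic transform of a ratio [24] and a leave-one-out count in the spirit of Good [13].

## 5 A Lower Bound on the Size of Sales Based Formulations

One may ask whether a different formulation could avoid the error in Theorem 1, or at least the factor $1/\varepsilon$ in the exponent. Call a system of linear equations and inequalities an *$\varepsilon$-accurate formulation* of a market if its projection $Q$ onto the sales variables satisfies $P\subseteq Q\subseteq(1+\varepsilon)P$. The system may have any auxiliary variables and may depend on the choice model in any way. Like the SBLP, it must serve for all fares.

**Theorem 2** *There is an absolute constant $c_0>0$ with the following property. Let $\tau>1$, and let $\varepsilon>0$ be sufficiently small in terms of $\tau$. For infinitely many $n$ there is a market with $n$ products, at most $n$ MNL segments and diversity at most $\tau$, for which every $\varepsilon$-accurate formulation has at least*
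$$n^{\,c_0\min\{(\tau-1)^3,\ \tau\}/\varepsilon}$$
*inequalities. Moreover, for each $\tau>1$ there is an infinite family of such markets for which every exact formulation has $2^{n^{\Omega(1)}}$ inequalities.*

The proof encodes a system of about $1/\varepsilon$ parity equations. Segments with slightly different tastes penalize the offer sets that do not describe a consistent assignment, and the fares reward the satisfied equations. We then apply a theorem of Kothari, Meka and Raghavendra [16] on nonnegative rank.

## 6 The Assortment Problem

With infinite capacities, (3) reduces to finding a set that maximizes $r'X(S)$ in each market. The proof of Lemma 3 is constructive and yields such a set approximately.

**Theorem 3** *Fix $\tau\ge1$ and $0<\varepsilon\le1$. Given a market with rational data and diversity at most $\tau$, and unit profits $r\ge0$, a set $S$ with $r'X(S)\ge(1-\varepsilon)R^*$ can be found deterministically in time polynomial in the input length.*

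The number of segments is part of the input here. When that number is fixed, the schemes of [8, 20] for MNL mixtures have a better dependence on $\varepsilon$.

## 7 Conclusions and Future Research

The equivalence of the choice based and sales based programs extends, up to a factor $1+\varepsilon$, to any number of overlapping segments that share offer sets and fares. For bounded diversity the new program has polynomial size. Beyond diversity one, neither the error nor the order $1/\varepsilon$ of the exponent can be avoided in the worst case.

Two questions remain. For large $\tau$ we know only that the optimal exponent lies between the orders $\tau/\varepsilon$ and $\tau^3/\varepsilon$. Also, the constants in Theorem 1 are too large for direct use, and we have not tested how accurate low order versions of (6) are on practical instances.

## A Appendix

We use one property of the scale constraints throughout. By induction on $|J|$, they imply
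$$y\Big[\prod_{j\in I}s_j\prod_{j\in J}(1-s_j)\Big]=y(I,J).$$
An affine function that is nonnegative on $\{0,1\}^n$ is a nonnegative combination of $1$, the $s_j$ and the $1-s_j$. Hence, for $y\geq0$,
$$y[F]\ge0\quad\text{if $F$ is a product of at most $k$ affine functions that are nonnegative on }\{0,1\}^n. \tag{7}$$

### A.1 Proof of Proposition 1

**Proof:** (a) Column multipliers cancel in (2), and row multipliers are absorbed by $\theta$. Copies of a row can be merged by adding their weights.

(b) Weighting a single nonzero row gives $\tau(U)\ge1$. For the upper bound fix $\theta$, discard the rows with $\theta_lu_l=0$, and let $j(l)$ attain the maximum for row $l$. Consider the square matrix with entries
$$B_{ml}=\frac{\theta_mu_{m,j(l)}}{\sum_i\theta_iu_{i,j(l)}}.$$
It is column stochastic, so its eigenvalues have modulus at most one. At most $\operatorname{rank}U$ of them are nonzero. Its trace, which is the sum in (2), is therefore at most $\operatorname{rank}U$.

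If two nonzero rows are not proportional, give weight one to these two only. The shares $\alpha_j$ of the first row, over the columns with a positive total, are not constant. Hence $\tau(U)\ge\max_j\alpha_j+\max_j(1-\alpha_j)>1$.

(c) Each ratio in (2) grows by a factor of at most $\kappa$.

(d) For rows, restricting a denominator to the rows of one part can only increase the ratio. For columns, a maximum is at most the sum of the maxima over the parts. ∎

### A.2 Proof of Lemma 1

**Proof:** For each segment, sort the products so that $u_{l1}\le\dots\le u_{ln}$. Call the $n+1$ numbers $M_i=u_{l0}+\dots+u_{li}$ the *levels* of the segment. For every $S$, some level lies in $[u_l(s),2u_l(s)]$. To see this, take the least $i$ with $M_i\ge u_l(s)$. If $i=0$, equality holds. Otherwise $u_l(s)>M_{i-1}$, so $S$ contains a product of index at least $i$, and $M_i=M_{i-1}+u_{li}\le2u_l(s)$.

Let $\mathcal A$ consist of all benchmarks of the form $\sum_{i=1}^bu_{l_i}/M^{(i)}$, where $M^{(i)}$ is a level of segment $l_i$. There are at most $(L(n+1))^b$ of them.

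Fix $S$. Let $\hat u_l=u_l/u_l(s)$ and $e_j=\max_l\hat u_{lj}$. Ignore the columns with $e_j=0$, and for each other $j\in N_+$ let row $l(j)$ attain $e_j$. By Brouwer's theorem, the map
$$\xi_j\mapsto\max\Big\{0,\ 1-\sum_{i\ne j}\xi_i\,\hat u_{l(i),j}/e_j\Big\}$$
has a fixed point $\xi$ in the unit cube. It satisfies $\sum_i\xi_i\hat u_{l(i),j}\ge e_j$ for all $j$, with equality when $\xi_j>0$.

Give row $l(j)$ the weight $\xi_j$, allowing repeated rows. Its share of column $j$ is then $\xi_j$, so $0<\sum_j\xi_j\le\tau$. Normalizing $\xi$ gives a distribution $\mu$ on segments with
$$E_{l\sim\mu}[\hat u_{lj}]\ge e_j/\tau\quad\text{for all }j.$$

Draw $l_1,\dots,l_{b+1}$ independently from $\mu$, and let $W=\sum_{i\le b}\hat u_{l_i}$. By (2) and symmetry,
$$E\Big[\max_j\frac{\hat u_{l_{b+1},j}}{W_j+\hat u_{l_{b+1},j}}\Big]\le\frac{\tau}{b+1}.$$
Fix $l_1,\dots,l_b$ for which the conditional expectation obeys the same bound. Then for every $j$,
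$$\frac{e_j/\tau}{W_j+e_j}\le\frac{\tau}{b+1}\le\frac1{2\tau}.$$
Thus $W_j\ge e_j$, that is, $W\ge\hat u_l$ for every $l$.

Choose levels so that $\lambda_i=u_{l_i}(s)/M^{(i)}\in[\frac12,1]$. Let $a=\sum_i\lambda_i\hat u_{l_i}$ and $\lambda=\min_i\lambda_i$. Then $a\ge\lambda\hat u_l$ for every $l$, so $a\in\mathcal A$ and $m_l\le u_l(s)/\lambda$. Also $a(s)=\sum_i\lambda_i\le(2b-1)\lambda$. Therefore $\delta_l(s)\ge1/(2b-1)$. ∎

### A.3 Proof of Lemma 2

**Proof:** Let $Z$ be binomial with parameters $K$ and $\delta$, and let $\omega'=(K+1)/(Z+1)$. By (4),
$$1-\delta\psi(\delta)=E(1-\delta\omega_Z)^2\le E(1-\delta\omega')^2,$$
where the inequality holds because $\delta\rho\ge1$. We use the identity
$$E\Big[\frac1{(Z+1)\cdots(Z+i)}\Big]=\frac{\Pr(\mathrm{Bin}(K+i,\delta)\ge i)}{(K+1)\cdots(K+i)\,\delta^i}.$$
For $i=1$ it gives $E[\delta\omega']=1-(1-\delta)^{K+1}$. Since
$$\frac1{(Z+1)^2}\le\frac1{(Z+1)(Z+2)}+\frac3{(Z+1)(Z+2)(Z+3)},$$
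the cases $i=2,3$ give $E[(\delta\omega')^2]\le1+3/(K\delta)$. Hence
$$E(1-\delta\omega')^2\le2e^{-K\delta}+\frac3{K\delta}\le\frac4{K\delta}\le\frac{4\rho}K.\qquad∎$$

### A.4 Proof of Lemma 3

**Proof:** We write $a$ for $a(s)$ inside $y[\cdot]$, and similarly for other affine functions. By (7), $y[a^k]\ge a_0^k\,y(\emptyset,\emptyset)$. So $y[a^k]=0$ forces $y=0$, and we may assume $y[a^k]=1$. Dividing $u_l$ and $v_l$ by $m_l$ changes neither (1), (5) nor the diversity. We may therefore assume that $m_l=1$ and $u_l\le a$.

Define
$$f_{lj}=r_jD_lv_{lj},\qquad f_{l0}=0,\qquad g=\sum_lf_l,\qquad G=\max_s\frac{g(s)}{a(s)}.$$
The revenue of $S$ is $\sum_lf_l(s)/u_l(s)\ge g(s)/a(s)$, so $G\le R^*$. If $G=0$ there is nothing to prove. Otherwise let $\beta_l=\max_{j:g_j>0}f_{lj}/g_j$. The factors $r_j$ cancel in these ratios, so (2) gives
$$\sum_l\beta_l\le\tau. \tag{8}$$
Segments with $\beta_l=0$ contribute nothing and are omitted.

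*Step 1: A probability space.* Decompose $a(s)$ in two ways into affine functions that are nonnegative on the cube:
$$a(s)=\sum_{i\in N_+}a_is_i,\qquad a(s)=\sum_{j\in N\cup\{\perp\}}\phi_j(s),$$
where $\phi_j(s)=g_js_j/G$ for $j\in N$ and $\phi_\perp(s)=a(s)-g(s)/G$. Define random draws $I_1,\dots,I_{K+1}\in N_+$ and $J_1,\dots,J_{2K}\in N\cup\{\perp\}$ by giving each outcome the probability
$$y\Big[\prod_{p=1}^{K+1}a_{I_p}s_{I_p}\prod_{p=1}^{2K}\phi_{J_p}\Big].$$
There are $k$ factors. By (7) and $y[a^k]=1$, this is a probability distribution. It is invariant under permutations of the $J$-draws.

Let $h=(I_1,\dots,I_K,J_1,\dots,J_K)$ be the *history*. Let $\Pi_h$ be the product of its $2K$ factors, and let $H=\{J_1,\dots,J_K\}\cap N$. For a history of positive probability put
$$z_j=\frac{y[\Pi_h\,s_j\,a^K]}{y[\Pi_h\,a^{K+1}]},\qquad j\in N_+.$$
Summing over the other draws shows that
$$\Pr(I_{K+1}=i\mid h)=a_iz_i,\qquad \Pr(J_p=j\mid h)=g_jz_j/G\quad(p>K,\ j\in N). \tag{9}$$
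By (7), $0\le z_j\le z_0$. Since $\sum_ia_iz_i=1$, we have $z_0>0$. Let $t_j=z_j/z_0\in[0,1]$. If $j\in H$, then $s_j$ is a factor of $\Pi_h$, so $t_j=1$.

*Step 2: Rounding.* The function
$$\Phi(t)=\sum_l\sum_{j\in N}\frac{f_{lj}t_j}{u_l(t)+(1-t_j)u_{lj}}$$
equals the revenue at every vertex of the cube. The denominator of term $(l,j)$ does not involve $t_j$, so $\Phi$ is convex in each coordinate separately. Moving the coordinates to $0$ or $1$ one at a time shows that $\Phi(t)\le R^*$.

For $j\in N\setminus H$ let
$$e_l(j,H)=\frac{u_{lj}}{u_{l0}+u_{lj}+\sum_{i\in H}u_{li}},$$
and let $e_l(j,H)=0$ for $j\in H\cup\{\perp\}$. Since $t=1$ on $H$,
$$\frac{u_l(t)}{u_l(t)+(1-t_j)u_{lj}}\ge1-e_l(j,H).$$
Consequently
$$R^*\ge\Phi(t)\ge\sum_l\frac{\bar f_l}{\bar u_l},\qquad\text{where}\quad \bar f_l=\sum_{j\in N}f_{lj}z_j\big(1-e_l(j,H)\big),\quad\bar u_l=\sum_{i\in N_+}u_{li}z_i. \tag{10}$$

*Step 3: One segment.* Fix $l$. Given the draws, mark them independently. An $I$-draw equal to $i$ is marked with probability $u_{li}/a_i$. A $J$-draw equal to $j\in N$ is marked with probability $f_{lj}/(\beta_lg_j)$, and $\perp$ is never marked. Define:

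- $Z$, the number of marks among $I_1,\dots,I_K$, and $\omega=\omega_Z\le\rho$;
- $\chi$, the indicator that $I_{K+1}$ is marked;
- $M$ and $M'$, the numbers of marks among the first and the last $K$ of the $J$-draws;
- $\Lambda$, the sum of $e_l(J_p,H)$ over the marked draws with $p>K$, and $M''=M'-\Lambda\in[0,M']$.

Let $\mathcal H$ consist of the history and its marks. It determines $\omega$ and $M$. Given $h$, these marks are independent of the later draws, so (9) yields
$$E[\chi\mid\mathcal H]=\bar u_l,\qquad E[M''\mid\mathcal H]=\frac{K\bar f_l}{\beta_lG}.$$
For $x\ge0$, $d>0$ and any $\lambda$, we have $x/d\ge2\lambda\sqrt x-\lambda^2d$. Take $x=E[M''\mid\mathcal H]$, $d=\bar u_l$ and $\lambda=\omega\sqrt M$. Using the concavity of the square root and taking expectations,
$$\frac K{\beta_lG}\,E\Big[\frac{\bar f_l}{\bar u_l}\Big]\ge E\big[2\omega\sqrt{MM''}-\omega^2M\chi\big]. \tag{11}$$
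Because $(\sqrt{M'}-\sqrt{M''})^2\le\Lambda$,
$$2\sqrt{MM''}=M+M''-(\sqrt M-\sqrt{M''})^2\ge M+M'-3\Lambda-2(\sqrt M-\sqrt{M'})^2. \tag{12}$$

We bound the two error terms by exchangeability. Given $M+M'=T\ge1$, the marked positions form a uniformly random $T$-subset of the $2K$ positions. The conditional mean of $(M-M')^2$ is thus $T(2K-T)/(2K-1)\le T$. Since $(\sqrt M-\sqrt{M'})^2\le(M-M')^2/T$, we get
$$E(\sqrt M-\sqrt{M'})^2\le1.$$

Next, for $p\le K+1$ let $H_p$ be the set of products among $J_1,\dots,J_{K+1}$ when position $p$ is left out. The term $e_l(J_p,H_p)$ vanishes unless $J_p$ is a product that appears exactly once. All nonzero terms have the same denominator, namely $u_{l0}$ plus the sum of $u_{lj}$ over the distinct products drawn. Hence $\sum_pe_l(J_p,H_p)\le1$. By symmetry $E[e_l(J_{K+1},H)]\le1/(K+1)$, and so $E[\Lambda]\le1$.

Symmetry also gives $E[\omega M']=E[\omega M]$. Substituting (12) in (11) and using $\omega\le\rho$, we obtain
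$$\frac K{\beta_lG}\,E\Big[\frac{\bar f_l}{\bar u_l}\Big]\ge E\big[M(2\omega-\omega^2\chi)\big]-5\rho. \tag{13}$$

*Step 4: Summation.* When the value of a draw is summed out, a marked $I$-draw contributes the factor $u_l$ inside $y[\cdot]$, and an unmarked one contributes $a-u_l$. A marked $J$-draw contributes $f_l/(\beta_lG)$, and an unrestricted draw contributes $a$. Write $M$ as a sum of $K$ indicators and split according to the value of $Z$. This gives
$$
\begin{aligned}
E\big[M(2\omega-\omega^2\chi)\big]&=\frac K{\beta_lG}\;y\Big[f_l\,a^{2K-1}\sum_{i=0}^K\binom Ki u_l^i(a-u_l)^{K-i}(2\omega_ia-\omega_i^2u_l)\Big]\\
&=\frac K{\beta_lG}\;y\big[f_l\,a^{k-1}\psi(\delta_l)\big].
\end{aligned}
$$
Multiply (13) by $\beta_lG/K$ and sum over $l$. By (5), (8) and (10),
$$R^*\ge E[\Phi(t)]\ge\sum_jr_j\,y[Y_{aj}]-\frac{5\rho\tau}K\,G. \tag{14}$$
The lemma follows from $G\le R^*$. ∎

### A.5 Proof of Theorem 1

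**Proof:** We first show that $P\subseteq Q$ in both (a) and (b). Given $S$, choose $a\in\mathcal A$ with $\delta_l(s)\ge1/\rho$ for all $l$; in (a), take the single benchmark. Set
$$y_a(I,J)=a(s)^{-k}\prod_{j\in I}s_j\prod_{j\in J}(1-s_j),$$
and set the variables of the other benchmarks to zero. The balance and scale constraints hold. By Lemma 2 in (b), and trivially in (a),
$$y_a[Y_{aj}]=\sum_lD_l\frac{v_{lj}s_j}{u_l(s)}\,\delta_l(s)\psi(\delta_l(s))\ge\gamma X_j(S).$$
Thus $X(S)\in Q$, and $P\subseteq Q$ by convexity.

Now let $x\in Q$ and $r\ge0$. In (b), Lemma 3 and the balance constraint give
$$r'x\le\frac{1+5\rho\tau/K}{1-4\rho/K}\,R^*\le\Big(1+\frac{9\rho\tau}{K-4\rho}\Big)R^*\le(1+\varepsilon)R^*.$$
In (a), the function $g=\sum_jr_jY_{aj}$ is linear and $r'X(S)=g(s)/a(s)$. So $R^*a-g$ is nonnegative on the cube, and (7) gives $r'x\le y_a[g]\le R^*$.

These bounds extend to every $r\in\mathbb R^n$. Let $r^+$ be the positive part of $r$. Closing a product does not reduce the sales of any other, so $\max_Sr'X(S)=\max_S(r^+)'X(S)$. Also $r'x\le(r^+)'x$. By separation, $Q\subseteq(1+\varepsilon)P$ in (b), and $Q\subseteq P$ in (a).

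Each benchmark has at most $(2n+1)^k$ variables and at most that many scale constraints. The cover of Lemma 1 has $b<2\tau^2$ and $\rho<4\tau^2$, so $k\le156\tau^3/\varepsilon+4\le160\tau^3/\varepsilon$. This proves the size bounds.

Part (c) follows from the two inclusions, since $c\ge0$ implies that dividing a solution by $1+\varepsilon$ preserves the capacity constraints. ∎

### A.6 Proof of Theorem 2

Notation introduced in this subsection is local to it. We need two published results. For a nonnegative function $F$ on $\{-1,1\}^\nu$, let $\deg_+F$ be the least $d$ such that $F$ is a sum of nonnegative functions of at most $d$ variables each. Let $\operatorname{rank}_+$ denote nonnegative rank.

**Fact 1** (Grigoriev [14], Schoenebeck [23]). *There are constants $\Delta_0\ge2$ and $\alpha>0$ such that a random system of $\Delta_0\nu$ parity equations, each on three of $\nu$ variables, has the following properties with probability $1-o(1)$. No assignment satisfies more than $3/5$ of the equations. There is a linear functional on polynomials of degree at most $\alpha\nu$ that is nonnegative on nonnegative functions of at most $\alpha\nu$ variables, and equals one on the constant $1$ and on the indicator of each equation.*

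**Fact 2** (Kothari, Meka and Raghavendra [16, Theorem 1.7]). *There are constants $c_1,C_1>0$ and explicit functions $\Gamma:\{0,1\}^\ell\times\{0,1\}^\ell\to\{-1,1\}$ with the following property. If $F\ge0$ on $\{-1,1\}^\nu$ has mean one and $\ell\ge C_1\log\nu$, then the matrix $M_F(\lambda,\mu)=F(\Gamma(\lambda_1,\mu_1),\dots,\Gamma(\lambda_\nu,\mu_\nu))$ satisfies*
$$\operatorname{rank}_+M_F\ge2^{\,c_1\ell\,(\deg_+(F+1/\nu)-8\deg F)}.$$

**Proof:** *Step 1: Parameters.* Let $\Delta=180\Delta_0$, and set
$$\theta=\frac{\min\{1,\tau-1\}}{10},\qquad t=\max\{1,\lfloor\tau/2\rfloor\},\qquad\nu=\Big\lfloor\frac{\theta^3t}{19600\,\Delta\,\varepsilon}\Big\rfloor.$$
We take $\varepsilon$ small, so that $\nu$ is large.

In the system of Fact 1, delete every equation containing a variable that occurs more than $\Delta$ times. By Markov's inequality, each equation is deleted with probability at most $9\Delta_0/\Delta=1/20$. So with probability at least $1/2$, at most a tenth of the equations are deleted. We can therefore fix a system of $m$ equations, $\nu\le m\le\Delta\nu$, in which each variable occurs at most $\Delta$ times, the fraction $\mathrm{sat}(\cdot)$ of satisfied equations never exceeds $2/3$, and the functional of Fact 1 exists.

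Let $F=3(\frac56-\mathrm{sat})$. It is nonnegative, has mean one, and has degree at most three. The functional is negative on $F+1/\nu$, so $\deg_+(F+1/\nu)>\alpha\nu$. Choose any $q=2^\ell\ge2m$ with $\ell\ge C_1\log\nu$. By Fact 2,
$$\operatorname{rank}_+M_F\ge q^{\,c_1(\alpha\nu-24)}. \tag{15}$$
Call the elements of $\{0,1\}^\ell$ *labels*. Put $\eta=\theta^3t/(1400m)$, and note that $\eta\ge14\varepsilon$.

*Step 2: The market.* There is a special product $*$. For each equation $e$ there is also one product for each way of labeling its three variables. Thus $n=mq^3+1\le q^4$.

An *occurrence* is a pair $o=(e,i)$ in which variable $i$ appears in equation $e$. Assign the variables one at a time to $t$ blocks, always to the block with the fewest occurrences. For large $\nu$, each block $B$ then has $m_B$ occurrences, where $0<m_B\le3m/t+\Delta\le4m/t$.

For an offer set, let $n_e$ be the number of offered products of equation $e$. For $o=(e,i)$, let $\mathbf n_o\in\mathbb Z^q$ count these products according to the label they give to $i$. Let $\bar{\mathbf n}_i$ be the average of $\mathbf n_o$ over the occurrences of $i$. The *residuals* of $B$ are, for each occurrence $o=(e,i)$ in $B$, the number $n_e-1$ and the $q$ coordinates of $\mathbf n_o-\bar{\mathbf n}_i$. They are affine functions of $s$. Let $E_B$ be the sum of their squares, and define
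$$\sigma(s)=\frac1{m_B}\sum_{(e,i)\in B}n_e,\qquad\zeta(s)=\frac\theta{m_B}\sum_{\text{residuals of }B}\pm\,\text{residual}.$$

The signs come from a uniformly random row of a Sylvester–Hadamard matrix of order at most $2m_B(q+1)$, with a distinct nonconstant column for each residual. They have mean zero and are uncorrelated, so
$$E[\zeta]=0,\qquad E[\zeta^2]=\theta^2E_B/m_B^2.$$
Each occurrence of $e$ in $B$ contributes at most $3$ to the total absolute coefficient of a product of $e$ in the residuals. Hence each coefficient of $\zeta$ is at most $3\theta$ times the corresponding coefficient of $\sigma$ in absolute value. The constant term $\zeta_0$ of $\zeta$ satisfies $|\zeta_0|\le\theta$.

Block $B$ has the following MNL segments. Their demands and revenues are measured in units of $m_B/(3m)$.

- There is one *test segment* for each row of signs, and these share a demand of $4$ equally. Each has $v_0=(1+\zeta_0+\theta)/2$ and $v_*=(1+\zeta_0-\theta)/2$. Its other attraction values are the coefficients of $\sigma+\zeta$.
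- There is one *control segment* with demand $(2+\theta)^2$. It has $v_0=\frac12$ and $v_*=\frac12+\theta$. Its other attraction values are the coefficients of $\sigma$.

There are at most $6m(q+1)+t\le n$ segments. All rows of a block lie between $1-3\theta$ and $1+3\theta$ times a common vector. By Proposition 1, the diversity is at most $t(1+3\theta)/(1-3\theta)\le t(1+10\theta)\le\tau$.

*Step 3: Fares.* Let $\mu$ be a vector of $\nu$ labels. Call a product of $e$ *premium* if its labels $\lambda_i$ are such that the values $\Gamma(\lambda_i,\mu_i)$ satisfy $e$. The fare vector $r_\mu$ is $2$ on $*$, $1+\eta$ on premium products, and $1$ on the rest. We claim that
$$\max_Sr_\mu'X(S)\le R_0+\tfrac23(4+\theta)\eta,\qquad\text{where }R_0=4+(2+\theta)^2+\theta^2. \tag{16}$$

Adding the product with the highest fare never lowers an MNL revenue, so we assume $*\in S$. Fix $B$ and put $x=\sigma(s)-1\geq-1$. The total attraction is $d=2+x+\zeta$ in a test segment and $d'=2+\theta+x$ in the control segment. Leaving out the surcharge $\eta$, the revenues per customer are $1-\theta/d$ and $1+\theta/d'$. We use the identities
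$$\frac{A^2}{A+x}=A-x+\frac{x^2}{A+x},\qquad E\Big[\frac1d\Big]=\frac1{2+x}+E\Big[\frac{\zeta^2}{(2+x)^2d}\Big].$$
They show that the revenue of the block is $R_0-\Pi_B+\eta\,\Sigma_B$, where $\Sigma_B\le9$ denotes its sales of premium products and
$$\Pi_B=\frac{\theta^2x^2}{(2+x)(2+\theta+x)}+4\theta\,E\Big[\frac{\zeta^2}{(2+x)^2d}\Big].$$

For each variable $i$ that occurs, choose an occurrence $o_i$ with $\mathbf n_{o_i}$ closest to $\bar{\mathbf n}_i$. Summing over the occurrences of $i$,
$$\sum_o\|\mathbf n_o-\mathbf n_{o_i}\|^2\le2\sum_o\|\mathbf n_o-\bar{\mathbf n}_i\|^2.$$
Call $o=(e,i)$ *bad* if $n_e\ne1$ or $\mathbf n_o\ne\mathbf n_{o_i}$. By integrality, the number $b_B$ of bad occurrences in $B$ is at most $2E_B$. If $b_B=0$ then $E_B=0$, so $E_B$ is either zero or at least $\frac12$.

Let $g_B$ count the occurrences $(e,i)$ in $B$ for which $n_e=1$ and the offered product is premium. We show that
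$$\eta\,\Sigma_B-\Pi_B\le(4+\theta)\,\eta\,\frac{g_B-3b_B}{m_B}. \tag{17}$$

If $x>1$, then $\Pi_B\ge\theta^2/10\ge22\eta$. The left side of (17) is at most $-13\eta$, and the right side is at least $-13\eta$.

If $x\le1$, then $|\zeta|\le\theta(1+3\sigma)\le0.7$, so $d\le4$ and
$$\Pi_B\ge\frac{\theta^3E_B}{9m_B^2}\ge38\eta\,\frac{E_B}{m_B}.$$
Let $p$ be the part of $\sigma(s)$ due to premium products. It is the premium attraction in the control segment, and the mean premium attraction in the test segments. For $0\le v\le d$ and $A>0$ we have $v/d\le(v+|d-A|)/A$. Applying this with $A=2$ to the tests and $A=2+\theta$ to the control gives
$$\Sigma_B\le(4+\theta)(p+|x|)+2E|\zeta|.$$
Since the $n_e$ are integers, $|x|\le E_B/m_B$ and $m_Bp\le g_B+2E_B$. Also $E|\zeta|\le\theta\sqrt{E_B}/m_B\le2\theta E_B/m_B$. Together with $3b_B\le6E_B$, these bounds yield
$$\Sigma_B\le(4+\theta)\frac{g_B-3b_B}{m_B}+38\,\frac{E_B}{m_B}.$$
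This proves (17).

Sum (17) over the blocks with weights $m_B/(3m)$. Each equation whose only offered product is premium is counted three times in $\sum_Bg_B$. So the total revenue is at most $R_0+(4+\theta)\eta\,m'/m$, where $m'$ counts the equations of this kind that have no bad occurrence. The products of these $m'$ equations agree on the label of every shared variable, so one assignment satisfies all of them. Hence $m'\le2m/3$, which proves (16).

*Step 4: Counting inequalities.* For a labeling $\lambda$ of all the variables, let $S_\lambda$ consist of $*$ and, for each equation, the product that agrees with $\lambda$. All residuals vanish, so $x=\zeta=0$, $\Pi_B=0$ and $\Sigma_B=(4+\theta)p$. Therefore
$$r_\mu'X(S_\lambda)=R_0+(4+\theta)\,\eta\;\mathrm{sat}\big(\Gamma(\lambda_1,\mu_1),\dots,\Gamma(\lambda_\nu,\mu_\nu)\big).$$

Consider an $\varepsilon$-accurate formulation with $\mathcal N$ inequalities. The right side of (16) is at most $9$, and $9\varepsilon\le(4+\theta)\eta/6$. So on its projection $Q$, the revenue at fares $r_\mu$ is at most $R_0+\frac56(4+\theta)\eta$. The slack of this inequality at the point $X(S_\lambda)\in Q$ is
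$$\tfrac13(4+\theta)\,\eta\,M_F(\lambda,\mu).$$

We now use the argument of Yannakakis [28]. Fix a feasible solution that projects to each $X(S_\lambda)$. By Farkas' lemma, the slack above is a nonnegative combination of the constant $1$ and the $\mathcal N$ slacks of that solution, with coefficients that depend only on $\mu$. Hence $\operatorname{rank}_+M_F\le\mathcal N+1$.

By (15) and $n\le q^4$, we get $\mathcal N\ge n^{c_2\nu}$ for an absolute constant $c_2>0$. Since $\theta^3t\ge\min\{(\tau-1)^3,\tau\}/4000$ and $q$ may be arbitrarily large, the first assertion follows.

For the second, an exact formulation is $\varepsilon$-accurate for every $\varepsilon$. Let $\varepsilon\to0$ and take the smallest admissible $q$. Then $n=\nu^{O(1)}$, so $\mathcal N\ge2^{n^{\Omega(1)}}$. ∎

### A.7 Proof of Theorem 3

**Proof:** Maximize $r'x$ over (6), with the cover of Lemma 1 and $K=\lceil13\rho\tau/\varepsilon\rceil$. For fixed $\tau$ and $\varepsilon$, this program can be written down and solved in polynomial time. Its value is at least $R^*$. By the balance and sales constraints, some benchmark has $y_a[a^k]>0$ and
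$$\sum_jr_j\,y_a[Y_{aj}]\ge\gamma R^*\,y_a[a^k].$$

Normalize this $y_a$ and follow §A.4. The number $G$ is the maximum of a single ratio of affine functions over the cube, so it can be computed by linear programming [6]. If $G=0$, every set is optimal. Otherwise compute $t$ for each of the at most $(n+1)^{2K}$ histories of positive probability. By (14), one of them has
$$\Phi(t)\ge\Big(1-\frac{4\rho}K-\frac{5\rho\tau}K\Big)R^*\ge(1-\varepsilon)R^*.$$
Round its coordinates one at a time without decreasing $\Phi$. The result is the required set. ∎
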